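# Minimax Boosting Prediction with Data Missing Not at Random When the Propensity Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with a loss adjusted for nonignorable nonresponse is known to be uniformly consistent when the propensity is bounded away from zero. This condition excludes the logistic propensity model for responses with unbounded tails. We relax it and replace consistency by optimal rates. For the absolute, quantile and Huber losses, we propose a convex adjusted loss that uses the propensity only on a half-line. Suppose that the propensity is logistic with unknown parameters, that it falls below $u$ with probability $O(u^\nu)$, and that the target is additive with smoothness $\beta$. Boosting then attains the minimax supremum-norm rate $(\log n/n)^{\beta/(2\beta+1)}+n^{-\nu/(1+\nu)}$. Thus the full-data rate survives exactly when $\nu\ge\beta/(\beta+1)$. For $\beta/(\beta+1)<\nu<1$, we also find and attain the exact minimax constant. For every $\nu<1$, inverse propensity weighted boosting is slower by a power of $n$, and it can be inconsistent. The squared loss has a different minimax rate, which we determine for all $\nu\ne1$.

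## 1 Introduction

Boosting builds a predictor by adding weak learners one at a time (Freund and Schapire, 1997). Its description as functional gradient descent makes it applicable to regression with general losses (Friedman, 2001; Bühlmann and Yu, 2003). Incomplete responses can be handled by adjusting the loss, as Hothorn et al. (2006) and Chen and Yi (2024) did for censored data.

Bian, Yi and He (2025) carried this approach to responses *missing not at random* (MNAR). They boosted additive splines with an inverse propensity weighted (IPW) or a Buckley–James loss, under the identification conditions of Morikawa and Kim (2021). Their main result, Theorem 2, states that the largest prediction error over the sample points tends to zero in probability. It gives no rate. It also assumes *positivity*, meaning that the propensity is bounded away from zero. Positivity fails for the logistic propensity with an unbounded response, which is the model in their numerical work.

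Sharper uniform results exist in neighboring problems. With full data, Cattaneo, Feng and Shigida (2024) obtained optimal uniform rates for partition-based M-estimators, and Cheng, Chen and Lin (2026) studied such rates for kernel gradient flow. Exact supremum-norm constants in Gaussian models are due to Korostelev (1993), Donoho (1994), Bertin (2004) and Gaïffas (2007). For additive models, see also Horowitz, Klemelä and Mammen (2006) and Jirak, Meister and Rohde (2026). With MNAR responses, Mojirsheibani (2022) studied the maximal deviation of kernel regression under positivity. Khan and Tamer (2010) and Ma and Wang (2020) showed that heavy-tailed inverse weights slow the estimation of finite-dimensional parameters. We know of no minimax theory for MNAR prediction with a propensity that vanishes in the response.

In this paper, we develop such a theory. We first strengthen the theorem of Bian et al. (2025) to a rate over the whole covariate domain, under a weaker positivity condition (Theorem 1). For the logistic model with unknown parameters, we then find the minimax rate for the absolute, quantile and Huber losses (Theorem 2). We show that IPW boosting misses this rate (Proposition 2), identify the exact constant (Theorem 3), and treat the squared loss (Theorem 4).

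The adjusted loss combines two earlier ideas. One is the augmentation of IPW scores by a mean-zero term (Robins, Rotnitzky and Zhao, 1994). The other is that a quantile can be estimated without observing one tail, which is familiar from censored regression (Powell, 1986; Ying, Jung and Wei, 1995).

Section 2 sets up the prediction problem, and Section 3 introduces the missingness model and the adjusted losses. Section 4 describes the implementation. Section 5 states the results, and Section 6 discusses their limits. Conditions and proofs are in the Supplementary Materials.

## 2 Prediction with Full Data

Let $Y$ be a real response, and let $X\in[0,1]^p$ have density $q$, with $p$ fixed. Write $F(dy\mid x)$ for the conditional law of $Y$. The loss $L(y,v)$ is convex in $v$, with right derivative $\psi(y,v)$. The target $f^*$ solves
$$\Psi(x,f^*(x))=0,\qquad \Psi(x,v)=E\{\psi(Y,v)\mid X=x\},$$
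so it minimizes the risk $E\{L(Y,f(X))\}$ whenever the risk is finite.

Sums of additive weak learners can converge only to an additive function. We therefore take $f^*(x)=\sum_{j=1}^pf_j^*(x_j)$, with $f_j^*\in\Sigma(\beta,\Lambda_j)$. Here $\Sigma(\beta,\Lambda)$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\alpha=\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. Put
$$h_n=(\log n/n)^{1/(2\beta+1)},\qquad r_n=h_n^\beta .$$
The rate $r_n$ is the optimal uniform rate for one component with full data (Stone, 1982). Throughout, $\|\cdot\|_\infty$ is the supremum over the whole domain.

We say that $L$ has a *linear tail* if $L(y,v)=\ell(y-v)$, where $\ell$ is convex and Lipschitz, tends to infinity at $\pm\infty$, and is affine on some half-line $[d,\infty)$. The absolute loss, the quantile check losses, and the Huber loss with a fixed transition point all have this property.

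## 3 Boosting Prediction with a Vanishing Propensity

### 3.1 Missingness Model and Tail Index

Let $R$ indicate that $Y$ is observed. The data are $n$ independent copies of $Z=(X,R,RY)$. Write $\pi(y,x)=\Pr(R=1\mid Y=y,X=x)$ and $O=(1-\pi)/\pi$. Theorem 1 allows a general $\pi$. The later results concern the logistic model
$$O(y,x;\gamma)=\exp\{\gamma_x^\top g(x)+\gamma_yy\},\tag{1}$$
where $g$ is known and $\gamma=(\gamma_x,\gamma_y)$ is unknown. We take $\gamma_y>0$; the opposite sign is handled by reflecting $Y$.

The law $F$ is nonparametric, subject to $\Pr(Y>y\mid X)\le Ce^{-\theta y}$ for some $\theta>0$. Define
$$\nu=\theta/\gamma_y,\qquad \zeta=\nu/(1+\nu).$$
Then $\Pr\{\pi(Y,X)\le u\mid X\}\le Cu^\nu$. Gaussian responses satisfy this bound for every $\nu$. If the tail has exact order $e^{-\theta y}$ and $\nu\le1$, the weight $R/\pi$ has infinite variance.

### 3.2 Anchoring the Loss Function

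For a constant $a$, define the *anchored loss* and its derivative by
$$L_a(Z,v)=av+\frac{R\{L(Y,v)-av\}}{\pi(Y,X)},\qquad S_a(Z,v)=a+\frac{R\{\psi(Y,v)-a\}}{\pi(Y,X)}.\tag{2}$$
The choice $a=0$ gives the IPW loss. For a loss with a linear tail, we take $a=-\ell'(\infty)$ unless stated otherwise.

**Proposition 1.** *The function $L_a(Z,\cdot)$ is convex. Moreover:*

*(a) if $\pi(y,x)>0$ whenever $\psi(y,v)\ne a$, then $E\{S_a(Z,v)\mid X=x\}=\Psi(x,v)$;*

*(b) if $L$ has a linear tail, then $S_a(Z,v)=a$ both when $R=0$ and when $Y>v+d$.*

Part (b) says that a respondent far above the prediction contributes the same score as a nonrespondent, so its large weight is not used. For the absolute loss, (2) equals $2R(v-Y)_+/\pi-v$ up to a term free of $v$.

The squared loss has no linear tail. For it we use
$$L^\dagger(Z,v)=\tfrac12(Y^\dagger-v)^2,\qquad Y^\dagger=y^\circ+\frac{R(Y-y^\circ)1(Y\le t)}{\pi(Y,X)},\tag{3}$$
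with $t$ and $y^\circ$ given in Theorem 4.

## 4 Implementation Details

### 4.1 Estimation of the Propensity

Let $\mathbb P_n$ denote the sample average. Under (1), we apply the criterion of Domínguez and Lobato (2004) to the restriction $E(R/\pi\mid X)=1$:
$$\hat\gamma\in\operatorname*{argmin}_{\gamma\in\Gamma}\int_{[0,1]^p}\left[\mathbb P_n\left\{\left(\frac{R}{\pi(Y,X;\gamma)}-1\right)1(X\le u)\right\}\right]^2du.\tag{4}$$
Set $\hat\pi=\pi(\cdot,\cdot;\hat\gamma)$.

The implemented loss $\hat L$ is (2) or (3), with $1/\pi$ replaced by $\min(1/\hat\pi,n)$. To prevent the line search from stalling at a kink, we also replace $L(y,v)$ in (2) by its average over $[v-1/n,v+1/n]$. This averaging may be omitted when $\psi$ is Lipschitz.

### 4.2 The Algorithm and the Class $\mathcal C$

For each coordinate, let $B_{j1},\dots,B_{jT}$ be the B-splines of a fixed order $M\ge\max(2,\beta)$ on nonrandom knots with spacings of order $1/T$. Let $\mathcal S$ be the span of all the $B_{jk}$. The class $\mathcal C$ may be any compact subset of $\{h\in\mathcal S:\|h\|_\infty\le1\}$ that contains every $\pm B_{jk}$. The iteration is that of Bian et al. (2025).

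**Algorithm 1.** Choose $f^{(0)}\in\mathcal S$ and $0<\eta\le n^{-4}$. Write $\hat{\mathcal R}(f)=\mathbb P_n\hat L(Z,f(X))$ and $\hat S=\partial_v\hat L$. For $m=0,1,\dots$:

1. Choose $h\in\mathcal C$ to minimize $\mathbb P_n\{\hat S(Z,f^{(m)}(X))h(X)\}$.
2. Let $f^{(m+1)}$ minimize $\hat{\mathcal R}$ on the line $f^{(m)}+\mathbb Rh$.
3. If $\hat{\mathcal R}(f^{(m)})-\hat{\mathcal R}(f^{(m+1)})\le\eta$, stop and return $\hat f=f^{(m)}$.

### 4.3 Weighting and Final Smoothing

The following refinement is needed only for the exact constant. For a loss with a linear tail, define
$$\kappa(x)=\partial_v\Psi(x,f^*(x)),\qquad \sigma^2(x)=E\{S_a(Z,f^*(X))^2\mid X=x\},\qquad I_j(x_j)=\int\frac{q\kappa^2}{\sigma^2}\,dx_{-j}.$$

Let $\varphi$ maximize $\varphi(0)$ over the functions in $\Sigma(\beta,1)$ on $\mathbb R$ with $\|\varphi\|_2\le1$. We use the following facts from Donoho (1994) and Leonov (1997, 1999), collected in Gaïffas (2007). The maximizer exists, has compact support and satisfies $\|\varphi\|_2=1$. The kernel $K=\varphi/\int\varphi$ satisfies
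$$\sup_{f\in\Sigma(\beta,1)}\Big|\int Kf-f(0)\Big|+\|K\|_2=\varphi(0).\tag{5}$$
For $\beta\le1$, $\varphi(u)=\{\varphi(0)-|u|^\beta\}_+$. For $\beta>1$, $\varphi$ is continuously differentiable. In both cases $K$ has bounded variation. Put
$$b_j(t)=\left\{\frac{2\log n}{(2\beta+1)\,n\Lambda_j^2I_j(t)}\right\}^{1/(2\beta+1)},\qquad \rho_n(x)=\varphi(0)\sum_{j=1}^p\Lambda_jb_j(x_j)^\beta.\tag{6}$$

Use the first $\lceil n/\log n\rceil$ subjects to compute $\hat\gamma$ and a preliminary fit $\check f$, as in Theorem 2(a). Let $\check S$ be $S_a$ with $\hat\pi$ in place of $\pi$. Divide $[0,1]^p$ into cubes of side $1/\lceil\log n\rceil$. Using the same subjects, let $\hat q$ be the histogram of $X$, and let $\hat\sigma^2$ and $\hat\kappa$ be the cube averages of
$$\check S(Z,\check f)^2\quad\text{and}\quad\tfrac12\log n\,\{\check S(Z,\check f+1/\log n)-\check S(Z,\check f-1/\log n)\}.$$
Substitution gives $\hat I_j$, $\hat b_j$ and $\hat\rho_n$.

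Set $N=\log\log n$ and $T=\lceil N/h_n\rceil$. Run Algorithm 1 on the remaining subjects, with the loss multiplied by $\hat w(X)=\hat\kappa(X)/\hat\sigma^2(X)$. For each component $\hat f_j$ of the output, define
$$\bar f_j(t)=\int K(u)\hat f_j\{t+\hat b_j(t)u\}\,du\quad\text{if }Nh_n\le t\le1-Nh_n,$$
and $\bar f_j(t)=\hat f_j(t)$ otherwise. The final predictor is $\bar f=\sum_j\bar f_j$. The device of smoothing an undersmoothed additive fit is taken from Horowitz et al. (2006).

## 5 Theoretical Results

Conditions (A1)–(A4) and (B1)–(B5) are listed in Section S.1. They require $\beta\ge1/2$ for the squared and Huber losses, and $\beta\ge1$ for the absolute and check losses. In place of positivity, (A4) bounds $\pi$ from below only on
$$\mathcal N_a=\{(y,x):\psi(y,v)\ne a\text{ for some }v\text{ with }|v-f^*(x)|\le c\},$$
where $c>0$ is a small constant.

**Theorem 1.** *Assume (A1)–(A4). Let $\hat\pi$ be any estimator with $\sup_{\mathcal N_a}|\hat\pi-\pi|=O_p(\Delta_n)$, where $\Delta_n\to0$. Run Algorithm 1 with the loss (2) and $T\asymp1/h_n$. Then the algorithm stops with probability tending to one, and*
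$$\|\hat f-f^*\|_\infty=O_p(r_n+\Delta_n).$$

Under positivity, the choice $a=0$ gives a rate for the IPW procedure of Bian et al. (2025). Section S.4 gives the corresponding bound for their Buckley–James loss. For a loss with a linear tail, $\pi$ may vanish and $\hat\pi$ may be inconsistent throughout the region $y>f^*(x)+d+c$.

We next account for the cost of estimating $\gamma$. Fix a law $P_0$ in model (1), with parameter $\gamma^0$ and conditional law $F_0$. The quantities $\nu$, $\zeta$ and $\rho_n$ refer to $P_0$, and the conditions are imposed on $P_0$. Let $\mathcal P_n$ be the set of laws in model (1) such that:

- the covariate density is $q$, and $\|\gamma-\gamma^0\|\le1/\log n$;
- $|dF/dF_0-1|$ is at most $1/\log n$ for $y\le\sqrt{\log n}$, and at most $1/2$ elsewhere;
- the target $f_P^*$ is additive, with components in $\Sigma(\beta,\Lambda_j)$.

We call $\delta_n$ a *lower bound* if, for some $c>0$,
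$$\liminf_n\ \inf_{\tilde f}\ \sup_{P\in\mathcal P_n}P(\|\tilde f-f_P^*\|_\infty\ge c\delta_n)>0,$$
where $\tilde f$ ranges over all estimators, additive or not.

**Theorem 2.** *Let $L$ have a linear tail, and assume (A1)–(A3) and (B1)–(B3).*

*(a) With the estimator (4) and $T\asymp1/h_n$, Algorithm 1 satisfies, uniformly over $\mathcal P_n$,*
$$\|\hat f-f_P^*\|_\infty=O_p\left\{\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}+n^{-\nu/(1+\nu)}\right\}.$$

*(b) Under (B4), $r_n$ is a lower bound.*

*(c) Assume (B4) and $\nu<1$. Suppose that neither $\pi(y,x)$ nor $F_0(dy\mid x)$ depends on $x$ on a half-line $y\le y_0$, where $y_0>\max f^*+d$. Then $n^{-\nu/(1+\nu)}$ is a lower bound. For $g(x)=(1,x^\top)^\top$, a law $P_0$ satisfying all these assumptions exists for every $\nu\in(0,1)$.*

Thus the rate in (a) cannot be improved over the model. It equals the full-data rate exactly when $\nu\ge\beta/(\beta+1)$, a range that includes weights of infinite variance. The tuning of the algorithm does not involve $\nu$. The IPW loss does not share this optimality.

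**Proposition 2.** *Assume the conditions of Theorem 2(b), with $\nu<1$. Let $n^\epsilon\le T\le n^{1/2}$ for some $\epsilon>0$. Let $\hat f^{\rm IPW}$ be the output of Algorithm 1 with $a=0$, using either (4) or the true propensity. Then, with $P_0$-probability tending to one,*
$$\|\hat f^{\rm IPW}-f^*\|_\infty\ge c\min\{1,\ Tn^{-\zeta}/\log n\}.$$

With $T\asymp1/h_n$, IPW boosting therefore loses a power of $n$, and it is inconsistent if $\nu<1/(2\beta)$. Using fewer knots does not restore the optimal rate. If the distance from $f^*$ to $\mathcal S$ is at least $cT^{-\beta}$, then no choice of $T\le n^{1/2}$ gives a rate better than $n^{-\zeta\beta/(\beta+1)}/\log n$.

The next result gives the exact constant.

**Theorem 3.** *Assume the conditions of Theorem 2(a) and (B5), and let $\epsilon\in(0,1)$.*

*(a) If $\nu>\beta/(\beta+1)$, then*
$$\sup_{P\in\mathcal P_n}P\left\{\sup_x\frac{|\bar f(x)-f_P^*(x)|}{\rho_n(x)}>1+\epsilon\right\}\to0.$$

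*(b) If (B4) holds and $\nu<1$, then for every nonempty open set $\mathcal U\subset[0,1]^p$,*
$$\inf_{\tilde f}\sup_{P\in\mathcal P_n}P\left\{\sup_{x\in\mathcal U}\frac{|\tilde f(x)-f_P^*(x)|}{\rho_n(x)}\ge1-\epsilon\right\}\to1.$$

For $\beta/(\beta+1)<\nu<1$, the envelope $\rho_n$ is therefore attained, and it cannot be lowered on any open set. The proof of (b) holds $\pi$ fixed, so knowing the propensity would not help. Since $\hat\rho_n/\rho_n\to1$ uniformly in probability, the band $\bar f\pm(1+\epsilon)\hat\rho_n$ has simultaneous coverage tending to one.

**Theorem 4.** *Let $L$ be the squared loss, and assume (A1)–(A3), (B1)–(B3) and $\nu\ne1$. Put $\bar\zeta=\min(\zeta,1/2)$. Run Algorithm 1 with the loss (3), the estimator (4), and*
$$T\asymp\Big(\frac n{\log n}\Big)^{\bar\zeta/(\beta+\bar\zeta)},\qquad t=\frac{\log\{n/(T\log n)\}}{\theta+\gamma_y^0}+O(1),\qquad y^\circ=t\,1(\nu<1).$$
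*Then, uniformly over $\mathcal P_n$,*
$$\|\hat f-f_P^*\|_\infty=O_p\{(\log n/n)^{\beta\bar\zeta/(\beta+\bar\zeta)}\}.$$
*Under (B4), this rate is a lower bound.*

For every $\nu<1$, the conditional mean is thus harder to predict than the conditional median by a power of $n$. For example, when $\beta=2$ and $\nu=3/4$, the optimal exponents are $2/5$ for the median and $6/17$ for the mean.

## 6 Discussion

A vanishing propensity makes the IPW score unstable locally, and it slows the estimation of $\gamma$. For losses with a linear tail, anchoring removes the first effect. The second is unavoidable and produces the term $n^{-\zeta}$. For the squared loss, the local effect persists even when $\gamma$ is known.

Several questions remain open. We have not determined the exact constant outside $\beta/(\beta+1)<\nu<1$, or the logarithmic factor for the squared loss at $\nu=1$. The procedures use $\beta$ and the sign of $\gamma_y$. The refinement in Section 4.3 also uses the $\Lambda_j$, and the tuning in Theorem 4 uses $\theta$ and $\gamma_y^0$. The tolerance $\eta$ is conservative, and we have not studied finite-sample performance.

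## Supplementary Materials

Constants $c,C>0$ may change from line to line. We write $\varepsilon_n$ for any sequence that is $O\{(\log n)^{-c}\}$ for some $c>0$. "With high probability" means with probability tending to one. All bounds depend only on the constants in the conditions used, which gives the uniformity over $\mathcal P_n$.

### S.1 Regularity Conditions

**(A1)** $c\le q\le C$.

**(A2)** For some $\omega\in[0,1]$, $\psi(y,v')-\psi(y,v)\le C(v'-v)^\omega$ whenever $0<v'-v\le1$. One may take $\omega=1$ for the squared and Huber losses, and $\omega=0$ for the absolute and check losses.

**(A3)** The target is additive, with $f_j^*\in\Sigma(\beta,\Lambda_j)$ and $\beta\ge1/(1+\omega)$. For $|u|\le c$, the derivative $\partial_v\Psi(x,f^*(x)+u)$ exists and is within $C|u|^c$ of $\kappa(x)\in[c,C]$. Also, $E\{|\psi(Y,f^*)|\mid X\}\ge c$ and $E\{|\psi(Y,f^*)|^5\mid X\}\le C$.

**(A4)** $\pi\ge c$ on $\mathcal N_a$.

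**(B1)** Model (1) holds, and $g$ is bounded with first coordinate 1. The parameter $\gamma^0$ is interior to a compact convex set $\Gamma$ on which $0<\gamma_y<\gamma_y^0+\theta$. The last inequality makes the moment function in (4) integrable.

**(B2)** $\Pr(Y>y\mid X)\le Ce^{-\theta y}$.

**(B3)** The identity $E\{R/\pi(Y,X;\gamma)\mid X\}=1$ holds almost surely only for $\gamma=\gamma^0$. The coordinates of $g(X)$, together with $E(Y\mid X,R=0)$, are linearly independent.

**(B4)** $\Pr(y\le Y\le y+1\mid X)\ge ce^{-\theta y}$ for $y\ge C$. Also, $f_j^*\in\Sigma(\beta,\Lambda_j')$ for some $\Lambda_j'<\Lambda_j$.

**(B5)** The functions $q$, $\kappa$ and $\sigma^2$ are Hölder continuous with some positive exponent.

### S.2 Proof of Proposition 1 and Preliminary Lemmas

*Proof of Proposition 1.* The function $L_a$ is a nonnegative multiple of $L$ plus a linear function, so it is convex. Conditioning on $(X,Y)$ gives (a). Part (b) holds because $\psi(y,v)=a$ for $y>v+d$. ∎

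We use standard properties of B-splines (de Boor, 2001; DeVore and Lorentz, 1993). For each $j$, they are nonnegative and sum to one. Their supports have length of order $1/T$, and $B_{jk}B_{jl}=0$ for $|k-l|\ge M$. Moreover, $\|\sum_kc_kB_{jk}\|_2^2\asymp T^{-1}\sum_kc_k^2$. Under (A3), some $f_T\in\mathcal S$ satisfies $\|f_T-f^*\|_\infty\le CT^{-\beta}$.

Put $\lambda=T\log n/n$. For a function $W$ of $(X,Y,R)$, write $[W]=\max_{j,k}T|(\mathbb P_n-E)(B_{jk}W)|$.

**Lemma 1.** *Let $T\le Cn^{1/2}$. With high probability:*

*(a) $[W]\le C(\sqrt{v\lambda}+b\lambda)$ if $|W|\le b$ and $E(W^2\mid X)\le v$;*

*(b) $[W]\le C\sqrt\lambda$ if $E(|W|^5\mid X)\le C$.*

*Proof.* Part (a) follows from Bernstein's inequality and a union bound. For (b), truncate $W$ at $n^{2/9}$. With probability $1-O(n^{-1/9})$, no observation is truncated. Conditional means change by $O(n^{-8/9})$, and $n^{2/9}\lambda=o(\sqrt\lambda)$. Now apply (a). ∎

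For a linear functional $\Xi$ on $\mathcal S$, define
$$|\Xi|_\infty=\max_{j,k}T|\Xi(B_{jk})|,\qquad |\Xi|_2^2=T\sum_{j,k}\Xi(B_{jk})^2\le p|\Xi|_\infty^2.$$
Given a function $A$ with values in $[c,C]$, let $\mathcal Au$ be the functional $h\mapsto\int huA$, and let $A_j=\int A\,dx_{-j}$.

We decompose an additive function $u$ into components $u_j$ with equal Lebesgue integrals. Then $\sum_j\|u_j\|_2^2\le\|u\|_2^2$ and $\|u_j\|_\infty\le2\|u\|_\infty$. Integrating the other components gives
$$T\Big|\mathcal Au(B_{jk})-\int B_{jk}u_jA_j\Big|\le C\sum_{l\ne j}\|u_l\|_1\le C\|u\|_2.\tag{S.1}$$

**Lemma 2.** *The inverse of $\mathsf G_j=(T\int B_{jk}B_{jl}A_j)_{k,l}$ has absolute row sums at most $C$. For $u\in\mathcal S$,*
$$\|u\|_2\le C|\mathcal Au|_2,\qquad \|u\|_\infty\le C|\mathcal Au|_\infty.$$

*Proof.* The first claim is the usual argument for banded matrices (Demko, Moss and Smith, 1984). The eigenvalues of $\mathsf G_j$ lie in some interval $[c,C]$. The matrix $(I-\mathsf G_j/C)^i$ has spectral norm at most $(1-c/C)^i$ and at most $2iM+1$ nonzero entries per row. Its absolute row sums are therefore at most $(2iM+1)^{1/2}(1-c/C)^i$. Sum the Neumann series.

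Write $u_j=\sum_kc_{jk}B_{jk}$. By the Cauchy–Schwarz inequality,
$$c\|u\|_2^2\le\mathcal Au(u)=\sum_{j,k}c_{jk}\mathcal Au(B_{jk})\le C\|u\|_2|\mathcal Au|_2.$$
This proves the $L_2$ bound. By (S.1), the entries of $\mathsf G_j(c_{jk})_k$ are then at most $C|\mathcal Au|_\infty$ in absolute value. The first claim bounds the coefficients, and hence $\|u\|_\infty$. ∎

### S.3 A Bound for the Stopped Iterate

Let $G_f(h)=\mathbb P_n\{h(X)\hat S(Z,f(X))\}$. For each implemented loss, $\hat S$ is nondecreasing and $Cn^2$-Lipschitz in $v$. The learner selected at $f$ has $G_f(h)\le-|G_f|_\infty/T$. The line search therefore lowers $\hat{\mathcal R}$ by at least $c|G_f|_\infty^2/(Tn)^2$. Consequently, when the algorithm stops,
$$|G_{\hat f}|_\infty\le CT/n.\tag{S.2}$$

**Lemma 3.** *Let $S(Z,v)$ and $\chi(x)\in[c,C]$ be nonrandom functions such that, for $-c\le u<u'\le c$,*
$$0\le S(Z,f^*+u')-S(Z,f^*+u)\le C(u'-u)^\omega,\tag{S.3}$$
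$$|E\{S(Z,f^*+u)-S(Z,f^*)\mid X\}-\chi u|\le C(|u|^c+\varepsilon_n)|u|.\tag{S.4}$$
*Let $\delta_n\to0$ be nonrandom, and suppose that*
$$\|f_T-f^*\|_\infty\le\delta_n,\qquad \log n\le T\le n\delta_n,\qquad T^2\le n\delta_n^{1-\omega}(\log n)^{-1/2}.\tag{S.5}$$
*Put $A=q\chi$ and $\xi(h)=\mathbb P_n\{h(X)S(Z,f^*)\}$. Outside an event of probability $o(1)$, the following implication holds. Suppose that there are $U_i\ge0$ with*
$$S(Z_i,v-1/n)-U_i\le\hat S(Z_i,v)\le S(Z_i,v+1/n)+U_i\quad\text{for }|v-f^*(X_i)|\le c,\tag{S.6}$$
*and that $|\xi|_\infty+\bar U\le\delta_n$, where $\bar U=\max_{j,k}T\mathbb P_n(B_{jk}U)$. Then the algorithm stops, $\|\hat f-f^*\|_\infty\le C\delta_n$, and*
$$|\mathcal A(\hat f-f^*)+\xi|_\infty\le\bar U+CT/n+C(\delta_n^c+\varepsilon_n)\delta_n.\tag{S.7}$$

*Proof. Step 1: linearization.* Let $\delta=2C_1\delta_n$, with $C_1$ chosen below, and let $\mathcal B=\{f\in\mathcal S:\|f-f_T\|_\infty\le\delta\}$. This ball has a $(\delta/\log n)$-net with at most $(3\log n)^{pT}$ points. For a net point $f'$, put $f'_\pm=f'\pm2\delta/\log n$.

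By (S.3) and (S.4), the variable $W=S(Z,f'_\pm)-S(Z,f^*)$ satisfies $|W|\le C\delta^\omega$ and $E(W^2\mid X)\le C\delta^{1+\omega}$. Bernstein's inequality and a union bound over the net give, with high probability,
$$[W]\le C\delta(\sqrt\mu+\mu),\qquad\text{where }\mu=\frac{T^2\log\log n}{n\delta^{1-\omega}}\le\varepsilon_n.$$

Let $f\in\mathcal B$ have nearest net point $f'$. Since $\delta/\log n\ge1/n$ for $C_1\ge1$, monotonicity and (S.6) place $\hat S(Z_i,f)$ between $S(Z_i,f'_-)-U_i$ and $S(Z_i,f'_+)+U_i$. Multiply by $B_{jk}\ge0$, average, and use (S.4). This gives
$$\sup_{f\in\mathcal B}|G_f-\xi-\mathcal A(f-f^*)|_\infty\le\bar U+C(\delta_n^c+\varepsilon_n)\delta_n.\tag{S.8}$$
For large $n$, it follows that $|G_f-\mathcal A(f-f_T)|_\infty\le C_2\delta_n$ on $\mathcal B$, where $C_2$ does not depend on $C_1$.

*Step 2: localization.* Let $C_3$ be the constant in (S.2), and fix any $\Xi$ with $|\Xi|_\infty\le C_3\delta_n$. By Lemma 2, $\mathcal A$ is a bijection from $\mathcal S$ to its dual. If $C_1$ is large enough, the continuous map
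$$f\mapsto f-\mathcal A^{-1}(G_f-\Xi)=f_T+\mathcal A^{-1}\{\Xi+\mathcal A(f-f_T)-G_f\}$$
sends $\mathcal B$ into the concentric ball of radius $\delta/2$. By Brouwer's theorem, the equation $G_f=\Xi$ has a solution in that smaller ball. Every solution in $\mathcal B$ is a fixed point, so it also lies in the smaller ball.

The solutions in $\mathcal S$ are the minimizers of the convex function $\hat{\mathcal R}-\Xi$, so they form a convex set. This set meets the smaller ball and avoids the rest of $\mathcal B$. Hence it lies entirely in the smaller ball.

*Step 3: stopping.* Taking $\Xi=0$ shows that $\hat{\mathcal R}$ has a nonempty bounded set of minimizers. By convexity, all its sublevel sets are bounded, so every line search has a solution. Each nonterminal step lowers $\hat{\mathcal R}$ by more than $\eta$, so the algorithm stops. By (S.2), Step 2 applies to $\Xi=G_{\hat f}$, and thus $\hat f\in\mathcal B$. Finally, (S.8) and (S.2) give (S.7). ∎

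If $1/h_n\lesssim T\lesssim N/h_n$ and $\delta_n\ge Cr_n$, then
$$\frac{T^2}{n\delta_n^{1-\omega}}\le\frac{CN^2h_n^{\beta(1+\omega)-1}}{\log n}\le\frac{CN^2}{\log n}.$$
Hence (S.5) holds for such $T$ and $\delta_n$ under (A3).

### S.4 Proof of Theorem 1

Apply Lemma 3 with $S=S_a$ and $\chi=\kappa$. Near $f^*$, the factor $\psi-a$ vanishes off $\mathcal N_a$. Thus (A2) and (A4) give (S.3), while Proposition 1 and (A3) give (S.4).

The derivative of the averaged loss lies between $\psi(y,v-1/n)$ and $\psi(y,v+1/n)$. Therefore (S.6) holds with high probability, with
$$U=C\{1+|\psi(Y,f^*)|\}\sup_{\mathcal N_a}|\hat\pi-\pi|.$$
Lemma 1(b) gives $|\xi|_\infty\le Cr_n$ with high probability, and $\bar U=O_p(\Delta_n)$. Take $\delta_n$ to be a large multiple of $r_n+\Delta_n$. ∎

The same proof covers the Buckley–James loss with its conditional expectation integrated exactly. Take $S=E\{\psi(Y,v)\mid Z\}$, and let $\Delta_n$ be the uniform error in estimating $E\{\psi(Y,v)\mid X=x,R=0\}$ over $|v-f^*(x)|\le c$. Jensen's inequality supplies the fifth moment.

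### S.5 Estimation of $\gamma$

**Lemma 4.** *Under (B1)–(B3), $\|\hat\gamma-\gamma_P\|=O_p(n^{-\zeta}+\sqrt{\log n/n})$, uniformly over $P\in\mathcal P_n$.*

*Proof.* Regard the average in (4) as an element $\mathsf M_n(\gamma)$ of $L_2([0,1]^p)$, and let $\mathsf M_0(\gamma)$ be its expectation under $P_0$. Choose $\gamma^+$ with $\max_\Gamma\gamma_y<\gamma^+<\gamma_y^0+\theta$. The summands and their first two derivatives in $\gamma$ are bounded by $C(1+Re^{\gamma^+Y})$. By (B2), this envelope has a moment of some order greater than one, bounded over $\mathcal P_n$ for large $n$.

The laws in $\mathcal P_n$ approach $P_0$ in total variation. Truncation and a finite net of $\Gamma$ therefore show that $\mathsf M_n$ and its derivative converge in probability to $\mathsf M_0$ and its derivative, uniformly on $\Gamma$.

By (B3), $\gamma^0$ is the only zero of $\mathsf M_0$, so $\hat\gamma\to\gamma^0$ in probability. Also,
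$$E_0\{RO\,(g(X),Y)\mid X\}=P_0(R=0\mid X)\,\big(g(X),E_0(Y\mid X,R=0)\big),$$
so the derivative of $\mathsf M_0$ at $\gamma^0$ is injective. With high probability,
$$c\|\hat\gamma-\gamma_P\|\le\|\mathsf M_n(\hat\gamma)-\mathsf M_n(\gamma_P)\|\le2\|\mathsf M_n(\gamma_P)\|.$$

The last average has mean zero. Split $R/\pi$ at $Y=t$, where $t=\log n/(\theta+\gamma_y^0)$. The centered part with $Y>t$ has expected norm at most $2P(Y>t)\le Cn^{-\zeta}$. For $0\le y\le C\log n$, we have $O\asymp e^{\gamma_y^0y}$ throughout $\mathcal P_n$. The remaining part therefore has variance at most
$$Cn^{-1}\sum_{0\le k\le t}e^{(\gamma_y^0-\theta)k}.$$
This is $O(n^{-2\zeta})$ if $\nu<1$, and $O(\log n/n)$ otherwise. ∎

### S.6 A Lower Bound with Known Propensity

Write $f_0^*$ for the target under $P_0$, and put $\psi_0=\psi(Y,f_0^*(X))$. For a function $s(y,x)$, put
$$s^{\rm obs}=Rs+(1-R)E_0(s\mid X,R=0).$$
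Suppose that $E_0(s\mid X)=0$. Multiplying $F_0$ by $1+\tau(x)s$, with $\pi$ fixed, multiplies the law of $Z$ by $1+\tau(X)s^{\rm obs}$.

**Lemma 5.** *Assume (A1)–(A3) and (B4). Let $s_n$ satisfy*
$$|s_n|\le C\log n,\qquad E_0(s_n\mid X)=0,\qquad d_n(x):=E_0(\psi_0s_n\mid x)\ge c.$$
*Put $J_n=\kappa^2E_0\{(s_n^{\rm obs})^2\mid x\}/d_n^2$. Suppose that $J_n\le C$ and that $\int qJ_n\,dx_{-j}\le I_j(x_j)+o(1)$ uniformly, for some positive continuous functions $I_j$. Then the conclusion of Theorem 3(b) holds, with these functions used in (6).*

*Proof.* We use bumps with random signs, as in Korostelev (1993) and Donoho (1994).

*Step 1: targets.* Fix an interior point $x^0\in\mathcal U$ and a small $\epsilon'>0$, and put $l=e^{-\sqrt{\log n}}$. We first flatten each $f_{0j}^*$ near $x_j^0$. Compose its derivative of order $\lceil\beta\rceil-1$ with the 1-Lipschitz map
$$t\mapsto t-\max\{-2l,\min(t-x_j^0,2l)\},$$
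and keep its lower derivatives at zero unchanged. The resulting function $f_j^\flat$ belongs to $\Sigma(\beta,\Lambda_j')$ and is within $Cl^\alpha$ of $f_{0j}^*$. Its top derivative is constant on $[x_j^0-2l,x_j^0+2l]$.

Choose points $t_{j1},\dots,t_{jH}$ within $l/2$ of $x_j^0$, spaced $h_n\log n$ apart, where $H$ is even and $H\asymp l/(h_n\log n)$. Then $\log H\sim\log n/(2\beta+1)$. With $\tilde b_j=(1-\epsilon')b_j(x_j^0)$, define
$$u_{jk}(t)=\Lambda_j\tilde b_j^\beta\varphi\{(t-t_{jk})/\tilde b_j\},\qquad f_z=\sum_j\Big(f_j^\flat+\sum_kz_{jk}u_{jk}\Big),\qquad z_{jk}=\pm1.$$

For large $n$, the components of $f_z$ belong to $\Sigma(\beta,\Lambda_j)$. Indeed, each bump belongs to this class and has top derivative $O(h_n^\alpha)$. The gaps between bumps are much larger than $h_n$, so the Hölder bound holds for two points of the flat interval. For two points outside all bumps, it follows from $\Lambda_j'<\Lambda_j$. Any remaining pair is at distance at least $l$, and $Ch_n^\alpha\le(\Lambda_j-\Lambda_j')l^\alpha$.

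*Step 2: laws.* For $|u|\le Cl^\alpha$, put
$$D(x,u)=E_0\{\psi(Y,f_0^*+u)s_n\mid x\},\qquad \tau(x,u)=-\Psi_0(x,f_0^*+u)/D(x,u).$$
By monotonicity of $\psi$ and (A3), $D(x,\cdot)$ is $C\log n$-Lipschitz. Hence $|\tau|\le Cl^\alpha$ and, uniformly,
$$\tau(x,u')-\tau(x,u)=-(u'-u)(\kappa/d_n)\{1+o(1)\}.\tag{S.9}$$
Define $P_z$ by keeping $q$ and $\pi$, and multiplying $F_0$ by $1+\tau(x,f_z-f_0^*)s_n$. By the definition of $\tau$, its target is exactly $f_z$. Since $l^\alpha\log n=o(1/\log n)$, we have $P_z\in\mathcal P_n$.

*Step 3: one sign.* Let $V_{jk}=\sum_iu_{jk}(X_{ij})^2J_n(X_i)$. Its summands are $O(r_n^2)$. By (6) and Bernstein's inequality, the design satisfies, with high probability,
$$\max_{j,k}V_{jk}\le\{2(1-\epsilon')^{2\beta+1}+o(1)\}\log H.\tag{S.10}$$

Fix such a design, and fix all signs except $z_{jk}$. Consider the subjects whose $X_{ij}$ lies in the support of $u_{jk}$. Let $Q^\pm$ be their law when $z_{jk}=\pm1$, and let $Q^0$ be their law when this bump is removed.

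The ratio $dQ^\pm/dQ^0$ has the form $\prod_i(1+y_i^\pm)$. Under $Q^0$, the $y_i^\pm$ are independent, centered and uniformly $o(1)$. By (S.9), their variances sum to $V_{jk}\{1+o(1)\}$. Each log-likelihood ratio thus has mean $-V_{jk}\{1/2+o(1)\}$ and variance at most $CV_{jk}$. Jensen's inequality gives
$$\log\int\min(dQ^+,dQ^-)\ge E_{Q^0}\min_\pm\log\frac{dQ^\pm}{dQ^0}\ge-\{\tfrac12+o(1)\}V_{jk}-C\sqrt{V_{jk}}\ge-(1-\epsilon')\log H.$$

*Step 4: all components.* Give $z_1,\dots,z_p$ independent uniform priors on the sign vectors with sum zero. Given the design and the other components, the likelihood for $z_j$ factorizes over $k$. On (S.10), the chance of recovering $z_j$ exactly under the unrestricted uniform prior would be at most $(1-H^{\epsilon'-1}/2)^H$. Since $\binom H{H/2}\ge2^H/(H+1)$, the chance under our prior is at most
$$(H+1)\exp(-H^{\epsilon'}/2)\to0.$$

Let $z'$ be a posterior draw that is conditionally independent of $z$ given the data. It is a randomized estimator of $z$, so $\Pr(z_j'=z_j\text{ for some }j)\to0$.

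Put $\varrho=(1-\epsilon')^\beta\rho_n(x^0)$. Call $z$ *covered* if $|\tilde f-f_z|<\varrho$ at all grid points $(t_{1k_1},\dots,t_{pk_p})$. If $z_j\ne z_j'$ for every $j$, the zero-sum constraint gives indices $k_j$ with $z_{jk_j}=1$ and $z'_{jk_j}=-1$. At the corresponding grid point, $f_z-f_{z'}=2\varrho$, so $z$ and $z'$ cannot both be covered. Hence
$$\Pr(z\text{ covered})^2\le E\{\Pr(z\text{ covered}\mid\text{data})^2\}=\Pr(z\text{ and }z'\text{ covered})\to0.$$
For small $\epsilon'$ and large $n$, we have $\varrho\ge(1-\epsilon)\rho_n$ on the grid. ∎

### S.7 Proof of Theorem 2

*(a)* For $v$ near $f_0^*$, the function $\psi-a$ is nonnegative, bounded, and zero for $y>C$. Let $P\in\mathcal P_n$. Then $\Psi_P(x,f_0^*)=O(1/\log n)$, and the local increments of $\Psi_P$ are within a factor $1\pm1/\log n$ of those of $\Psi_0$. Therefore $\|f_P^*-f_0^*\|_\infty\le C/\log n$, and
$$|\Psi_P(x,f_P^*+u)-\kappa u|\le C(|u|^c+\varepsilon_n)|u|,\qquad |E_P\{S_a(Z,f_P^*)^2\mid x\}-\sigma^2|\le\varepsilon_n.\tag{S.11}$$
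On $y\le C$, the propensity is bounded below and is uniformly Lipschitz in $\gamma$. The proof of Theorem 1 thus applies uniformly over $\mathcal P_n$, with $\Delta_n$ given by Lemma 4.

*(b)* Apply Lemma 5 with $s_n=\operatorname{sign}(\psi_0)-E_0\{\operatorname{sign}(\psi_0)\mid X\}$. Here $d_n=E_0(|\psi_0|\mid x)\ge c$, and each $I_j$ can be taken to be a large constant. This argument also applies to the squared loss.

*(c)* The assumptions make $f_0^*$ constant. Let $\delta=\epsilon n^{-\zeta}$, $t=\log n/(\theta+\gamma_y^0)$ and $\mathcal T=[t,t+1]$. Define $P_1$ by
$$O_1=(1-\delta)O_0,\qquad \frac{dF_1}{dF_0}=1-\delta(1-\pi_0)+\delta\,\frac{P_0(R=0\mid x)}{F_0(\mathcal T\mid x)}1_{\mathcal T}(y).$$
The first change shifts the intercept in (1). The density ratio integrates to one. By (B4), it is within $C\epsilon$ of one on $\mathcal T$, and it is within $\delta$ of one elsewhere.

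Since $\pi_0/\pi_1=1-\delta(1-\pi_0)$, the measures $\pi_1F_1$ and $\pi_0F_0$ agree off $\mathcal T$. On $\mathcal T$, they differ by a mass of at most $C\delta e^{-\gamma_y^0t}=C\epsilon/n$. The two laws of the sample are therefore within $C\epsilon$ in total variation.

For $v$ near $f_0^*$,
$$\Psi_1(x,v)=\Psi_0(x,v)-\delta\int\{\psi(y,v)-a\}(1-\pi_0)\,dF_0.$$
This function does not depend on $x$ and is Lipschitz in $v$. At $v=f_0^*$, the integral is a positive constant, because $\psi_0-a\ge0$ has mean $-a>0$. By (A3), the target of $P_1$ is a constant at distance of exact order $\delta$ from $f_0^*$. For small $\epsilon$, we have $P_1\in\mathcal P_n$. Under one of the two laws, any estimator has error at least $c\delta$ with probability at least $(1-C\epsilon)/2$.

It remains to construct $P_0$. Take $X$ uniform and $\pi_0(y)=1/(1+e^y)$. For a large $y_0$, let $b=1_{[y_0+1,y_0+2]}$. Give $Y$ the conditional density
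$$\tfrac\nu2e^{-\nu|y|}+\epsilon_0x_1(1-x_1)(1+e^y)\{b(y)-(1+e^{-1})b(y-1)+e^{-1}b(y-2)\}.$$
Then $\int e^{sy}\pi_0\,dF_0=m_0(s)+\epsilon_0x_1(1-x_1)m_1(s)$, where $m_0>0$ is free of $x$ and
$$m_1(s)=(1-e^s)(1-e^{s-1})\int e^{sy}b(y)\,dy.$$
Since $m_1(0)=m_1(1)=0$, the formula defines a density for small $\epsilon_0$, and $P_0(R=0\mid x)=m_0(1)$. The target is constant. Conditions (A1)–(A3), (B1), (B2) and (B4) hold with $\theta=\nu$; for the curvature in (A3), note that the Laplace density is positive and Lipschitz.

The identity in (B3) reads
$$e^{\gamma_x^\top g(x)}\{m_0(\gamma_y)+\epsilon_0x_1(1-x_1)m_1(\gamma_y)\}=m_0(1).$$
Evaluating it at the vertices of the cube shows that the slopes in $\gamma_x$ vanish. Then $m_1(\gamma_y)=0$, so $\gamma_y=1$ and the intercept is zero. Finally, $m_1'(1)\ne0$, so $E_0(Y\mid x,R=0)$ has a nonzero quadratic term. This proves (B3). ∎

### S.8 Proof of Proposition 2

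The IPW risk is bounded below, and on each line it is either constant or coercive. Hence the algorithm stops and (S.2) holds. Put $\delta=\min(1,Tn^{-\zeta}/\log n)$. Because $\zeta<1/2$, each of $\lambda^\zeta$, $\sqrt\lambda$, $T/n$ and $n^{-\zeta}\log n$ is $o(\delta)$.

Let $\hat W=R\min(1/\hat\pi,n)$ and $a=-\ell'(\infty)<0$. The IPW score equals the anchored score minus $|a|(\hat W-1)$. Suppose that $\|\hat f^{\rm IPW}-f^*\|_\infty\le c_0\delta$ for a small $c_0$. By monotonicity, the anchored score at $\hat f^{\rm IPW}$ is at most its value at $f^*+c_0\delta$. Then (S.2), (S.6), and Lemmas 1 and 4 give
$$\max_kT\mathbb P_n\{B_{1k}(\hat W-1)\}\le Cc_0\delta+o_p(\delta).\tag{S.12}$$

Define $t_1<t_2$ by $e^{-(\theta+\gamma_y^0)t_1}=\lambda$ and $e^{-(\theta+\gamma_y^0)t_2}=\log n/n$. The variable $W=R1(Y\le t_1)/\pi-1$ satisfies
$$|E(W\mid X)|\le C\lambda^\zeta,\qquad |W|\le C\lambda^{\zeta-1},\qquad E(W^2\mid X)\le C\lambda^{2\zeta-1}.$$
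By Lemma 1(a), $\max_kT|\mathbb P_n(B_{1k}W)|=o_p(\delta)$.

By (B4), $\Pr(R=1,\ t_2\le Y\le t_2+1)\ge c\log n/n$, so such a respondent exists with high probability. Its weight has order $(n/\log n)^{1-\zeta}$, and some $B_{1k}$ is at least $1/M$ at its covariate. It therefore adds at least $c\delta$ to $T\mathbb P_n(B_{1k}R/\pi)$.

For $y\le t_2+1$, replacing $\pi$ by $\hat\pi$ multiplies the weights by $1+O_p(n^{-\zeta}\log n)$, and the cap at $n$ is inactive. All other weights are nonnegative. The left side of (S.12) is thus at least $c\delta-o_p(\delta)$. For small $c_0$, this contradicts (S.12) with high probability. ∎

### S.9 Proof of Theorem 3

*(a)* Fix $P\in\mathcal P_n$ and write $f^*=f_P^*$.

*Step 1: nuisance estimates.* By Theorem 2(a) and Lemma 4, $\check f$ and $\hat\gamma$ have errors at most $n^{-c}$ with high probability. For $u\in\{0,\pm1/\log n\}$, monotonicity then gives
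$$|\check S(Z,\check f+u)-S_a(Z,f^*+u)|\le Cn^{-c}+S_a(Z,f^*+u+n^{-c})-S_a(Z,f^*+u-n^{-c}).$$
The scores are bounded, and the right side has mean $O(n^{-c})$. There are $O(\log^pn)$ cubes. By Markov's and Chebyshev's inequalities, all cube averages are within a negative power of $n$ of their population versions. Using (S.11) and (B5), we find that $\hat q$, $\hat\kappa$, $\hat\sigma^2$, $\hat w$ and $\hat I_j$ have uniform errors at most $\varepsilon_n$ with high probability.

Condition on such a preliminary sample. The remaining sample has size $n\{1+o(1)\}$.

*Step 2: reduction to one component.* Apply Lemma 3 with $S=\hat wS_a$, $\chi=\kappa^2/\sigma^2$ and $\delta_n=C\sqrt Nr_n$. Then $A_j=I_j$. The inequality $\nu>\beta/(\beta+1)$ is equivalent to $\zeta>\beta/(2\beta+1)$, so $\bar U\le\varepsilon_nr_n$ with high probability. For $e=\hat f-f^*$, we obtain
$$\|e\|_\infty\le C\sqrt Nr_n,\qquad |\mathcal Ae+\xi|_\infty\le\varepsilon_nr_n.$$
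We have $E|\xi|_2^2\le CT/n=o(r_n^2)$ and $T^{-\beta}=o(r_n)$. Lemma 2, applied to $\hat f-f_T$, gives $\|e\|_2=o_p(r_n)$. By (S.1),
$$\max_{j,k}T\Big|\int B_{jk}e_jI_j+\xi(B_{jk})\Big|=o_p(r_n).\tag{S.13}$$

*Step 3: the boundary.* By (S.13), the coefficient vector of $\hat f_j-f_{T,j}$ equals $-\mathsf G_j^{-1}(T\xi(B_{jk}))_k$, up to a uniform error $o_p(r_n)$. By Lemma 2, each entry of the latter vector has second moment $O(T/n)$. Only $O(N^2)$ B-splines meet the unsmoothed boundary intervals. The error there is thus $O_p(N\sqrt{T/n})+o_p(r_n)=o_p(r_n)$.

*Step 4: the interior.* Write $K_{t,b}=b^{-1}K\{(\cdot-t)/b\}$. By (5), the bias from smoothing $f_j^*$ is at most
$$\{\varphi(0)-\|K\|_2\}\Lambda_j\hat b_j(t)^\beta.\tag{S.14}$$

It remains to bound $\int K_{t,\hat b_j(t)}e_j$. Move $t$ to the nearest point of a grid with mesh $h_n/\log n$, and replace $\hat b_j$ by $b=b_j(t)$. Since $K$ has bounded variation and compact support, the kernel changes by at most $\varepsilon_n$ in $L_1$. The integral therefore changes by $o(r_n)$.

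For a grid point $t$, let $\tilde K=\sum_kK_{t,b}(v_k)B_{jk}$, where $v_k$ lies in the support of $B_{jk}$. Bounded variation gives $\|\tilde K-K_{t,b}\|_1\le C/N$. Also, $\|\tilde K\|_\infty\le C/h_n$ and $T^{-1}\sum_k|K_{t,b}(v_k)|\le C$. Combining (S.13), the Hölder continuity of $I_j$, and $\|e_j\|_\infty\le C\sqrt Nr_n$, we get
$$\int K_{t,b}\,e_j=-\xi(\tilde K)/I_j(t)+o_p(r_n),$$
uniformly over the grid.

The summands of $\xi(\tilde K)$ are centered and $O(1/h_n)$. By (S.11), their variance is $\{1+o(1)\}I_j(t)\|K\|_2^2/b$. The logarithm of the grid size is $\{1+o(1)\}\log n/(2\beta+1)$. Bernstein's inequality now gives, with high probability and at all grid points,
$$\frac{|\xi(\tilde K)|}{I_j(t)}\le\{1+o(1)\}\|K\|_2\left\{\frac{2\log n}{(2\beta+1)nbI_j(t)}\right\}^{1/2}=\{1+o(1)\}\|K\|_2\Lambda_jb^\beta.$$
Add (S.14) and sum over $j$.

*(b)* Let $t=\theta^{-1}\log\log n$ and $\mathcal T=[t,t+1]$. Put
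$$s=a+\frac{\psi_0-a}{\pi_0},\qquad s_n=s-\frac{E_0(s\mid x)}{F_0(\mathcal T\mid x)}1_{\mathcal T}(y).$$
The function $s$ is bounded. Thus $E_0(s_n\mid X)=0$, and $|s_n|\le C\log n$ by (B4). For large $n$, we have $\psi_0=a$ on $\mathcal T$, so
$$d_n=E_0\{(\psi_0-a)s\mid x\}=E_0\{(\psi_0-a)^2/\pi_0\mid x\}-a^2=\sigma^2\ge c.$$

Because $\nu<1$, the correction on $\mathcal T$ is negligible among respondents:
$$E_0\{R(s_n-s)^2\mid x\}\le Ce^{(\theta-\gamma_y^0)t}\to0.$$
Also, $E_0(Rs\mid x)=-aP_0(R=0\mid x)$, and $P_0(R=0\mid x)\ge c$ by (B4). Since $s_n$ is centered, it follows that $E_0(s_n\mid x,R=0)=a+o(1)$.

Hence $s_n^{\rm obs}$ converges in conditional mean square to $Rs+(1-R)a=S_a(Z,f_0^*)$, uniformly in $x$. Therefore $J_n=\kappa^2/\sigma^2+o(1)$, and Lemma 5 applies. ∎

### S.10 Proof of Theorem 4

The tuning gives $e^{-\theta t}\asymp\lambda^\zeta$, $e^{\gamma_y^0t}\asymp\lambda^{\zeta-1}$ and $T^{-\beta}\asymp\lambda^{\bar\zeta}$. The claimed rate is $\lambda^{\bar\zeta}$.

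*Upper bound.* Use Lemma 3 with $S=v-Y^\dagger$, $\chi=1$, $\omega=1$ and $\delta_n=C\lambda^{\bar\zeta}$. Conditions (S.3) and (S.4) are immediate, and (S.5) holds because $T\le C/h_n$ and $\beta\ge1/2$.

Write $Y^\dagger=W_1+W_2$, where $W_2=RO(Y-y^\circ)1(Y\le t)$. Then $|W_1|\le y^\circ+|Y|$. The conditional bias of $Y^\dagger$ has magnitude $E\{(Y-y^\circ)1(Y>t)\mid X\}$. Summing (B2) over unit intervals gives the following bounds, up to constants.

| | Bias | Bound on $W_2$ | Conditional second moment of $W_2$ |
|---|---|---|---|
| $\nu<1$ | $\lambda^\zeta$ | $\lambda^{\zeta-1}$ | $\lambda^{2\zeta-1}$ |
| $\nu>1$ | $\lambda^\zeta\log n$ | $\lambda^{\zeta-1}\log n$ | $1$ |

The first row uses $\sum_{0\le k\le t}(t-k+1)^2e^{(\gamma_y^0-\theta)k}\le Ce^{(\gamma_y^0-\theta)t}$.

Lemma 1(a) gives $[W_2]\le C\lambda^{\bar\zeta}$, and Lemma 1(b) gives $[f^*-W_1]\le C(1+y^\circ)\sqrt\lambda$. Hence $|\xi|_\infty\le C\lambda^{\bar\zeta}$ in both cases.

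With high probability, estimating $\gamma$ changes $Y^\dagger$ by at most
$$U=C\|\hat\gamma-\gamma_P\|(\log n)^2R1(Y\le t)/\pi.$$
Lemmas 1(a) and 4 give $\bar U\le C\|\hat\gamma-\gamma_P\|(\log n)^2=o_p(\lambda^{\bar\zeta})$. The upper bound follows from Lemma 3.

*Lower bound.* For $\nu>1$, use the proof of Theorem 2(b). For $\nu<1$, let $\mathcal T_1=[t,t+1]$ and $\mathcal T_2=[t+2,t+3]$, and define
$$s=\frac{1_{\mathcal T_2}/F_0(\mathcal T_2\mid x)-1_{\mathcal T_1}/F_0(\mathcal T_1\mid x)}{E_0(Y\mid x,Y\in\mathcal T_2)-E_0(Y\mid x,Y\in\mathcal T_1)}.$$
Then $E_0(s\mid x)=0$ and $E_0(Ys\mid x)=1$. By (B4),
$$|s|\le C\lambda^{-\zeta},\qquad E_0\{(s^{\rm obs})^2\mid x\}\le CE_0(\pi_0s^2\mid x)\le C\lambda^{1-2\zeta}.$$

Take a nonzero smooth function $\phi$ supported in $(0,1)$, and put $u_k=\epsilon\lambda^\zeta\phi(Tx_1-k)$ for $0\le k<T$. Multiplying $F_0$ by $1+u_ks$ gives a law with target $f_0^*+u_k$. For small $\epsilon$, this law belongs to $\mathcal P_n$. These targets and $f_0^*$ are pairwise separated by $c\epsilon\lambda^\zeta$.

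Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence for each observation, we see that each law of the sample has divergence at most $C\epsilon^2n\lambda/T=C\epsilon^2\log n$ from that under $P_0$. For small $\epsilon$, this is below $(\log T)/10$. By Theorem 2.5 of Tsybakov (2009), every test among these hypotheses then has a maximal error probability bounded away from zero. This proves the lower bound. ∎

## References

Bertin, K. (2004). *Estimation asymptotiquement exacte en norme sup de fonctions multidimensionnelles*. PhD thesis, Université Paris 6.

Bian, Y., Yi, G. Y. and He, W. (2025). Boosting prediction with data missing not at random. arXiv:2502.21276.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

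Chen, L.-P. and Yi, G. Y. (2024). Unbiased boosting estimation for censored survival data. *Statist. Sinica* 34.

Cheng, Y., Chen, Z. and Lin, Q. (2026). Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.

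Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* 77. Extended version: arXiv:math/0509634.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12.

Hothorn, T., Bühlmann, P., Dudoit, S., Molinaro, A. and van der Laan, M. J. (2006). Survival ensembles. *Biostatistics* 7.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

Leonov, S. L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* 6.

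Leonov, S. L. (1999). Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Lett.* 43.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.

Mojirsheibani, M. (2022). On the maximal deviation of kernel regression estimators with NMAR response variables. *Statist. Papers* 63.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Ann. Statist.* 49.

Powell, J. L. (1986). Censored regression quantiles. *J. Econometrics* 32.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

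Ying, Z., Jung, S. H. and Wei, L. J. (1995). Survival analysis with median regression models. *J. Amer. Statist. Assoc.* 90.
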